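# Sharp hardness of approximation for SCAD-Ridge penalized likelihood with a fixed or slowly vanishing ridge

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ridge term is added to the SCAD penalty in order to select variables among highly correlated predictors. We determine how well a feasible algorithm can maximize the resulting likelihood. Consider linear, logistic or Poisson regression with bounded covariates and, in the Poisson case, bounded means. Let $\log p_n$, the sparsity $s_n$ and the tuning parameters $\lambda_n,\gamma_n$ be powers of $n$ in an explicit range, which requires $s_n^{-1/2}\ll\gamma_n\ll1$. The elastic net brings the centred SCAD-Ridge criterion within the factor $(1+o(1))/\sqrt{(a+1)\gamma_n}$ of its value at the truth, where $a$ is the SCAD shape parameter. Under the randomized exponential time hypothesis, no algorithm running in time $p_n^{n^\kappa}$, with $\kappa$ small, improves even the leading constant in the worst case. This holds for independent data from correctly specified models in which the global maximizer is the oracle ridge estimator with probability tending to one. We also treat standardized least squares with any fixed folded concave penalty of concavity below one, with or without ridge. There the convex envelope of the penalty gives the best polynomial-time approximation ratio, unless P = NP.

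**Keywords:** Elastic net; Hardness of approximation; Oracle property; SCAD-Ridge penalization; Ultra-high dimension.

**AMS Classification:** 62J07, 62J12, 68Q17

## 1. Introduction

Penalized likelihood is the usual tool for variable selection when there are more predictors than observations. Fan and Li (2001) [8] introduced the SCAD penalty to remove the bias of the Lasso. Zou and Hastie (2005) [24] introduced the elastic net (Enet) to handle correlated predictors. Wang et al. (2010) [21] combined SCAD with ridge to obtain both advantages.

Dong, Song and Amin (2018) [7], following Kwon and Kim (2012) [14], studied this combination for general likelihoods in ultra-high dimension. They identify the global maximizer with the oracle ridge estimator, and they report better numerical results than for the Enet. Their condition $(C_6)$ asks for a negative definite Hessian, which no linear, logistic or Poisson regression with $p>n$ has. It can be replaced by restricted eigenvalue conditions, under which good local solutions are computable; see Fan, Xue and Zou (2014) [9] and Loh and Wainwright (2015) [16]. Such conditions, however, exclude the strong correlation that motivated the ridge. Without them, how much of the advantage of SCAD-Ridge over the Enet can actually be computed?

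Several hardness results are known. Natarajan (1995) [18] proved NP-hardness for subset selection, and Huo and Chen (2010) [12] proved it for SCAD. Chen et al. (2017) [4] covered general losses and concave penalties, with an additive error $n^{c}p^{c'}$, $c+c'<1$. Foster et al. (2015) [10] and Zhang et al. (2014) [23] gave conditional lower bounds for algorithms that must return sparse vectors. Lin et al. (2026) [15] related the necessary loss of sparsity to the condition number, under a small-set expansion hypothesis. None of these results identifies the best approximation to a SCAD-type criterion or its dependence on the ridge.

We find the exact answer in two settings.

- In ultra-high dimension, with a ridge that vanishes at a slow polynomial rate, the best factor is asymptotically $\{(a+1)\gamma_n\}^{-1/2}$ under the randomized exponential time hypothesis. The Enet itself attains it. In the hard models the global maximizer has the oracle property, yet feasible algorithms miss almost all true variables.
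- For standardized least squares with a fixed penalty $J$ from a broad class, the best factor is $\sup J/J^{**}$ unless P = NP. Here $J^{**}$ is the convex envelope of $J$.

The upper bounds are elementary. Convexifying a sparse penalty together with a ridge is a known idea, used for $L_0$ by Pilanci et al. (2015) [19]. Our contribution is the matching lower bounds. We borrow the linear encoding of labelling problems from Arora et al. (1997) [1], and the use of linear tests for sharp constants from Guruswami et al. (2012) [11] and Briët et al. (2015) [3]. Lemma 4 is a simplified and weaker form of a construction of Dinur and Manurangsi (2018) [6], to which we add uniqueness of the solution.

Section 2 describes the model. Section 3 gives the conditions and theorems, Section 4 gives numerical values, and Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2. The model and the SCAD-Ridge criterion

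Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X_i\in\mathbb R^{p_n}$. Up to a constant, the log-likelihood is
$$L_n(\theta)=\sum_{i=1}^n\{Y_iX_i^T\theta-\psi(X_i^T\theta)\},$$
where $\psi(u)$ is $u^2/2$, $\log(1+e^u)$ or $e^u$. These are the linear, logistic and Poisson models. The true parameter is $\theta^*$, with support $S$.

Put $B=\psi''(0)^{-1/2}$. We call a model *admissible* if $|X_{ij}|\le B$ and, in the Poisson case, $X_i^T\theta^*\le1$. No restriction is placed on the correlations.

Fix a rational $a>2$. The SCAD penalty $P_\lambda$ is even, vanishes at zero, and has derivative $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$. The SCAD-Ridge estimator maximizes
$$Q_n(\theta)=L_n(\theta)-n\sum_jJ_{\lambda_n,\gamma_n}(\theta_j),\qquad J_{\lambda,\gamma}(t)=P_\lambda(t)+\frac\gamma2t^2. \tag{2.1}$$
The *oracle ridge estimator* maximizes $L_n(\theta)-n\gamma_n\|\theta\|^2/2$ over vectors supported on $S$.

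A log-likelihood has no natural zero, so we centre it at the truth:
$$D_n(\theta)=\frac{L_n(\theta^*)-L_n(\theta)}n+\sum_jJ_{\lambda_n,\gamma_n}(\theta_j). \tag{2.2}$$
Maximizing $Q_n$ is the same as minimizing $D_n$, and $D_n(\theta^*)$ is the penalty of the true parameter. The global maximizer satisfies $D_n(\hat\theta)\le D_n(\theta^*)$. We ask for the least $\rho$ for which a feasible algorithm can guarantee $D_n(\hat\theta)\le\rho D_n(\theta^*)$. This is a multiplicative form of the approximate global solutions of Zhang and Zhang (2012) [22].

Put
$$R_n=\{(a+1)\gamma_n\}^{-1/2}.$$
Let $\tilde\theta$ be the Enet estimator that maximizes the concave function
$$L_n(\theta)-\frac n{R_n}\Big(\lambda_n\|\theta\|_1+\frac{\gamma_n}2\|\theta\|^2\Big). \tag{2.3}$$

## 3. The computational properties of SCAD-Ridge

### 3.1. Conditions

$(C_1)$. For positive rationals $c_1,\dots,c_4$ with $c_4<c_1/2$,
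$$s_n=2\lceil n^{c_1}\rceil,\qquad p_n=3^{\lceil n^{c_2}\rceil},\qquad\lambda_n=n^{-c_3},\qquad\gamma_n=n^{-c_4}.$$

$(C_2)$. $\max\{2c_1+c_3,\ 3c_1+c_4\}<(1-c_2)/2$.

$(C_3)$. In the logistic and Poisson models, $c_3>4c_1+2c_4$.

$(C_4)$. No bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$.

Condition $(C_2)$ makes sampling errors small, and $(C_3)$ makes the likelihood nearly quadratic in the relevant region. Condition $(C_4)$ is the randomized exponential time hypothesis [13]. Algorithms are randomized Turing machines, which read real data digit by digit.

The last condition is used only for fixed penalties.

$(C_5)$. $J(t)=P(t)+\gamma t^2/2$ with $\gamma\ge0$. The function $P$ is even, and it is concave and nondecreasing on $[0,\infty)$. Moreover $P(0)=0$, $0<P'(0+)<\infty$, and $P(t)+c_0t^2/2$ is convex for some $c_0<1$.

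This covers SCAD, the minimax concave penalty with shape parameter above one, and their combinations with ridge.

### 3.2. Theoretical properties

**3.1. Theorem.** *Under $(C_1)$ and $(C_2)$, uniformly over admissible models and with probability tending to one,*
$$D_n(\tilde\theta)\le(1+o(1))\,R_n\,D_n(\theta^*).$$

The main theorem shows that this cannot be improved.

**3.2. Theorem.** *Assume $(C_1)$–$(C_3)$. For all large $n$ there is a nonempty class $\mathcal H_n$ of admissible models with the following properties.*

*(i) All covariates take the values $\pm B$. The parameter $\theta^*$ has $s_n$ nonzero entries, all equal to $(1+o(1))\lambda_n\sqrt{(a+1)/\gamma_n}$. The Fisher information of these entries has its eigenvalues in $[1/3,2]$.*

*(ii) Uniformly over $\mathcal H_n$ and with probability tending to one, the global maximizer of $Q_n$ is unique and equals the oracle ridge estimator. Moreover $\min D_n=(1+o(1))D_n(\theta^*)$.*

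*(iii) Assume also $(C_4)$. Fix $\varepsilon\in(0,1)$ and a rational $\kappa$ with $0<\kappa<\min\{c_2/6,\ c_1/4-c_4/2\}$. Suppose an algorithm runs in time $p_n^{n^\kappa}$ and returns a vector $\hat\theta$ and a set $\hat S$ of at most $\exp(n^{c_2/2})$ indices. Then for infinitely many $n$ there is a model in $\mathcal H_n$ under which, with probability at least $1-\varepsilon$,*
$$D_n(\hat\theta)>(1-\varepsilon)R_nD_n(\theta^*)\qquad\text{and}\qquad|\hat S\cap S|<n^{3\kappa}. \tag{3.1}$$

Since $n^{3\kappa}=o(s_n)$, the second inequality rules out even partial screening of the true variables.

For a fixed penalty, let
$$\Phi(\theta)=\frac1{2n}\|y-\mathbf X\theta\|^2+\sum_jJ(\theta_j),\qquad\rho(J)=\sup_{t\ne0}\frac{J(t)}{J^{**}(t)}\in[1,\infty].$$

**3.3. Theorem.** *Let $J$ satisfy $(C_5)$.*

*(i) If $\rho(J)<\infty$, every minimizer of the convex criterion obtained by replacing $J$ with $J^{**}$ satisfies $\Phi\le\rho(J)\inf\Phi$.*

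*(ii) For every $1\le\rho'<\rho(J)$, it is NP-hard to approximate $\inf\Phi$ within the factor $\rho'$. This holds for rational data in which every column of $\mathbf X$ has squared norm $n$.*

*(iii) For SCAD-Ridge, $\rho=\infty$ when $\gamma=0$, and $\rho=1$ exactly when $\gamma\ge1/(a-1)$. For $0<\gamma\le1/(a+1)$,*
$$\rho=\frac{a-\sqrt{1-(a-1)\gamma}}{(a-1)\sqrt{(a+1)\gamma}}. \tag{3.2}$$

## 4. Numerical illustration

Table 1 evaluates the two thresholds for the customary value $a=3.7$. They nearly agree already at $\gamma=0.01$.

**Table 1.** Optimal approximation factors for $a=3.7$

| $\gamma$ | 0.2 | 0.1 | 0.01 | 0.001 | 0.0001 |
|---|---|---|---|---|---|
| $\rho$ from (3.2) | 1.15 | 1.54 | 4.64 | 14.59 | 46.13 |
| $\{(a+1)\gamma\}^{-1/2}$ | 1.03 | 1.46 | 4.61 | 14.59 | 46.13 |

For the linear model, the exponents $(c_1,c_2,c_3,c_4)=(0.1,0.2,0.015,0.03)$ satisfy our conditions. Then $\gamma_n=\lambda_n^2=o(\lambda_n)$, as in [7], and the nonzero coefficients tend to $\sqrt{a+1}$. The exponents $(0.05,0.1,0.25,0.01)$ work for all three models.

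## 5. Conclusion and discussion

The ridge has a precise computational role. In standardized least squares, SCAD alone admits no constant approximation factor unless P = NP. A small ridge $\gamma$ buys a factor of about $\{(a+1)\gamma\}^{-1/2}$, and a convex method already achieves it. In the settings of Section 3, any better guarantee for a nonconvex algorithm must come from further assumptions on the model.

The lower bounds are worst-case statements. They concern the criterion and the selected variables, and they do not say that prediction is hard. Theorem 3.2 requires $\gamma_n\gg s_n^{-1/2}$. Its signals exceed $\lambda_n$ by a power of $n$, but by less than the tuning conditions of [7, 14] require. The sharp factor for a smaller ridge remains open.

## References

[1] Arora, S., Babai, L., Stern, J. and Sweedyk, Z. *The hardness of approximate optima in lattices, codes, and systems of linear equations.* J. Comput. System Sci. **54**, 317–331, 1997.

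[2] Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. *Proof verification and the hardness of approximation problems.* J. ACM **45**, 501–555, 1998.

[3] Briët, J., Regev, O. and Saket, R. *Tight hardness of the non-commutative Grothendieck problem.* Proc. FOCS, 2015. arXiv:1412.4413.

[4] Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y. and Yin, H. *Strong NP-hardness for sparse optimization with concave penalty functions.* Proc. ICML, 2017. arXiv:1501.00622.

[5] Dinur, I. *The PCP theorem by gap amplification.* J. ACM **54**, Article 12, 2007.

[6] Dinur, I. and Manurangsi, P. *ETH-hardness of approximating 2-CSPs and directed Steiner network.* Proc. ITCS, 2018.

[7] Dong, Y., Song, L. and Amin, M. *SCAD-Ridge penalized likelihood estimators for ultra-high dimensional models.* Hacet. J. Math. Stat. **47**, 423–436, 2018.

[8] Fan, J. and Li, R. *Variable selection via nonconcave penalized likelihood and its oracle properties.* J. Amer. Statist. Assoc. **96**, 1348–1360, 2001.

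[9] Fan, J., Xue, L. and Zou, H. *Strong oracle optimality of folded concave penalized estimation.* Ann. Statist. **42**, 819–849, 2014.

[10] Foster, D., Karloff, H. and Thaler, J. *Variable selection is hard.* Proc. COLT, 696–709, 2015.

[11] Guruswami, V., Raghavendra, P., Saket, R. and Wu, Y. *Bypassing UGC from some optimal geometric inapproximability results.* Proc. SODA, 2012.

[12] Huo, X. and Chen, J. *Complexity of penalized likelihood estimation.* J. Stat. Comput. Simul. **80**, 747–759, 2010.

[13] Impagliazzo, R., Paturi, R. and Zane, F. *Which problems have strongly exponential complexity?* J. Comput. System Sci. **63**, 512–530, 2001.

[14] Kwon, S. and Kim, Y. *Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions.* Statist. Sinica **22**, 629–653, 2012.

[15] Lin, H., Mirrokni, V. and Woodruff, D. P. *The condition-number barrier in sparse least squares.* arXiv:2608.02588, 2026.

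[16] Loh, P.-L. and Wainwright, M. J. *Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima.* J. Mach. Learn. Res. **16**, 559–616, 2015.

[17] Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. *Matching is as easy as matrix inversion.* Combinatorica **7**, 105–113, 1987.

[18] Natarajan, B. K. *Sparse approximate solutions to linear systems.* SIAM J. Comput. **24**, 227–234, 1995.

[19] Pilanci, M., Wainwright, M. J. and El Ghaoui, L. *Sparse learning via Boolean relaxations.* Math. Program. **151**, 63–87, 2015.

[20] Raz, R. *A parallel repetition theorem.* SIAM J. Comput. **27**, 763–803, 1998.

[21] Wang, X., Park, T. and Carriere, K. C. *Variable selection via combined penalization for high-dimensional data analysis.* Comput. Statist. Data Anal. **54**, 2230–2243, 2010.

[22] Zhang, C.-H. and Zhang, T. *A general theory of concave regularization for high-dimensional sparse estimation problems.* Statist. Sci. **27**, 576–593, 2012.

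[23] Zhang, Y., Wainwright, M. J. and Jordan, M. I. *Lower bounds on the performance of polynomial-time algorithms for sparse linear regression.* Proc. COLT, 2014. arXiv:1402.1918.

[24] Zou, H. and Hastie, T. *Regularization and variable selection via the elastic net.* J. Roy. Statist. Soc. B **67**, 301–320, 2005.

## Appendix A

We drop the index $n$ from $s,p,\lambda,\gamma,R$ and take $n$ large, so that $R\ge4$. Coefficients are measured in units of $\lambda$. Thus $x=\theta/\lambda$, $P=P_1$ and $J=J_{1,\gamma}$, and
$$F(x)=\frac{D_n(\lambda x)}{\lambda^2}=\ell(x)+\sum_jJ(x_j),\qquad\ell(x)=\frac{L_n(\theta^*)-L_n(\lambda x)}{n\lambda^2}.$$
Put $b=(a+1)R$ and $b^*=b+2/R$. Then
$$\gamma b=1/R,\qquad\gamma b^2=a+1,\qquad RJ(b^*)=(1+o(1))b. \tag{A.1}$$

**Lemma 1.** *Let $g(t)=J(t)-t/R$.*

*(a) We have $g(t)\ge|t|/4$ for $|t|\le a$, and $g(t)=\gamma(t-b)^2/2$ for $|t|\ge a$. In particular $|t|\le RJ(t)$ for all $t$.*

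*(b) If $\min(|t|,|u|)\le1/2$, then $P(t)+P(u)+(t-u)^2/4\ge|t|+|u|$.*

*Proof.* For $|t|\le a$, concavity gives $P(t)\ge|t|/2$. For $|t|\ge a$ we have $P(t)=(a+1)/2$, and (A.1) completes the square. This proves (a).

For (b), let $|u|\le1/2$, so that $P(u)=|u|$. If $|t|\le1$, then also $P(t)=|t|$. Otherwise put $z=|t|>1$. Since $P'\ge(2-\cdot)_+$ on $[1,\infty)$, the difference $z-P(z)$ is at most $(z-1)^2/2$ on $[1,2]$ and at most $z-3/2$ beyond. On these ranges both bounds are at most $(z-1/2)^2/4\le(t-u)^2/4$. □

**Games and their regression models.** A *game* has vertices $1,\dots,s$ and nonempty label sets $\Lambda_v$ with $\sum_v|\Lambda_v|\le p$. Every pair $e=\{u,v\}$ is an edge. It carries maps $\pi_{e,u}$ on $\Lambda_u$ and $\pi_{e,v}$ on $\Lambda_v$ into a common finite set. A labelling $(\sigma_v)$ *satisfies* $e$ if $\pi_{e,u}(\sigma_u)=\pi_{e,v}(\sigma_v)$, and it is *perfect* if it satisfies every edge. The *value* of the game is the largest fraction of edges satisfied by one labelling.

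We attach one covariate to each pair $(v,\sigma)$. The remaining covariates, called *dummies*, are independent and uniform on $\{\pm B\}$. With independent uniform signs $\xi$, each observation is one of two equally likely types.

1. Set $X_{v,\sigma}=B\xi_v$ for all $v$ and $\sigma$.
2. Draw a uniform perfect matching of the vertices. For each of its edges $e=\{u<v\}$, set $X_{u,\sigma}=B\xi_{e,\pi_{e,u}(\sigma)}$ and $X_{v,\sigma}=-B\xi_{e,\pi_{e,v}(\sigma)}$.

For $x\in\mathbb R^p$ define
$$m_v=\sum_\sigma x_{v,\sigma},\qquad f_{e,v}(\tau)=\sum_{\sigma:\,\pi_{e,v}(\sigma)=\tau}x_{v,\sigma},$$
$$T(x)=\frac1{4(s-1)}\sum_{e=\{u,v\}}\|f_{e,u}-f_{e,v}\|^2+\frac12\sum_{j\text{ dummy}}x_j^2.$$
Each edge lies in the matching with probability $1/(s-1)$. Hence $\Gamma=\psi''(0)E(XX^T)$ has unit diagonal and satisfies
$$\tfrac12x^T\Gamma x=\tfrac14\sum_vm_v^2+T(x). \tag{A.2}$$
For every game put
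$$F_0(x)=\tfrac14\sum_v(m_v-b^*)^2+T(x)+\sum_jJ(x_j). \tag{A.3}$$

The class $\mathcal H_n$ consists of the models built from games with exactly one perfect labelling $(\sigma_v^*)$. The true parameter is $\theta^*=\lambda x^*$, where $x^*$ equals $b^*$ at the coordinates $(v,\sigma^*_v)$ and vanishes elsewhere. In such a model
$$X^T\theta^*=\begin{cases}\lambda b^*B\sum_v\xi_v&\text{for type 1},\\0&\text{for type 2},\end{cases} \tag{A.4}$$
and
$$F_0(x)=\tfrac12(x-x^*)^T\Gamma(x-x^*)+\sum_jJ(x_j).$$
Formula (A.4) does not involve the labelling, so the data can be simulated without knowing it. In the logistic and Poisson cases $(C_3)$ gives $\lambda sb^*\to0$, so these models are admissible.

**Lemma 2.** *If a game has value at most $\delta$, then $F_0(x)\ge s(b-1)(1-16b^2\delta)$ for every $x$.*

*Proof.* Let $W_v=\sum_\sigma P(x_{v,\sigma})$. For $e=\{u,v\}$ put
$$E_e=W_u+W_v+\tfrac14(m_u-b^*)^2+\tfrac14(m_v-b^*)^2+\tfrac14\|f_{e,u}-f_{e,v}\|^2.$$
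Then $F_0(x)\ge\sum_eE_e/(s-1)$. Since $P$ is subadditive,
$$P(f_{e,v}(\tau))\le\sum_{\sigma:\,\pi_{e,v}(\sigma)=\tau}P(x_{v,\sigma}). \tag{A.5}$$

Call $e$ *exceptional* if $W_u,W_v\le2b$ and some $\tau$ has both $|f_{e,u}(\tau)|>1/2$ and $|f_{e,v}(\tau)|>1/2$. Label the vertices independently, giving $v$ the label $\sigma$ with probability $P(x_{v,\sigma})/W_v$, or any label if $W_v=0$. By (A.5), an exceptional edge is satisfied with probability at least $(4b)^{-2}$. Hence the fraction of exceptional edges is at most $16b^2\delta$.

Let $e$ be any other edge. If $W_u$ or $W_v$ exceeds $2b$, then $E_e\ge2b$. Otherwise Lemma 1(b) applies at every $\tau$, and with (A.5) it gives
$$W_u+W_v+\tfrac14\|f_{e,u}-f_{e,v}\|^2\ge\|f_{e,u}\|_1+\|f_{e,v}\|_1\ge m_u+m_v.$$
Since $m+(m-b^*)^2/4\ge b^*-1$ for all $m$, we obtain $E_e\ge2(b-1)$. Summing over the edges proves the lemma. □

**Lemma 3.** *The following statements hold uniformly, with probability tending to one.*

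*(a) In every admissible model, $\|\nabla\ell(x^*)\|_\infty=o(s^{-2})$, where $x^*=\theta^*/\lambda$.*

*(b) In $\mathcal H_n$, every $x$ satisfies $\|x\|_1\le2RF(x)+2sb$.*

*(c) In $\mathcal H_n$, for a deterministic $\epsilon_n=o(s^{-2})$ and all $x$ with $\|x\|_1\le M:=3Rsb$,*
$$\|\nabla\ell(x)-\Gamma(x-x^*)\|_\infty\le\epsilon_n,\qquad|F(x)-F_0(x)|\le\epsilon_n\|x-x^*\|_1.$$

*Proof.* Put $\delta_n=\sqrt{\log p/n}$. The variables $X_{ij}\{Y_i-\psi'(X_i^T\theta^*)\}$ are centred and uniformly subexponential. Bernstein's inequality and a union bound give $\|\nabla\ell(x^*)\|_\infty\le C\delta_n/\lambda$ with probability at least $1-2/p$. By $(C_2)$ this is $o(s^{-2})$, which proves (a).

In particular the gradient is at most $1/(2R)$. Convexity of $\ell$ and Lemma 1(a) then give
$$F(x)\ge-\frac{\|x\|_1+\|x^*\|_1}{2R}+\frac{\|x\|_1}R.$$
Since $\|x^*\|_1\le2sb$, part (b) follows.

By Hoeffding's inequality, all entries of $\psi''(0)n^{-1}\sum_iX_iX_i^T-\Gamma$ are $O(\delta_n)$ with probability at least $1-2/p$. For $\|x\|_1\le M$,
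$$\psi'(\lambda X_i^Tx)-\psi'(\lambda X_i^Tx^*)=\psi''(0)\lambda X_i^T(x-x^*)+O(\lambda^2M^2).$$
In the linear model the remainder is zero. In the other two models it follows from Taylor's formula, since $\lambda M\to0$. The gradient error is therefore
$$O(\delta_n/\lambda+M\delta_n+\lambda M^2),$$
where the last term is absent in the linear model. Since $M\asymp n^{c_1+c_4}$, this is $o(s^{-2})$ by $(C_2)$ and $(C_3)$. Integrating from $x^*$ to $x$ gives the second bound in (c). □

The next lemma uses two published results.

*Short PCP theorem* ([5], in the bounded-occurrence form used in [6]). There are constants $\eta>0$ and $d_0$ and a polynomial-time map with the following properties. It sends a 3-CNF formula with $m$ clauses to one with $N\le m(\log m)^{O(1)}$ clauses, in which each variable occurs in at most $d_0$ clauses. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates more than $\eta N$ clauses of the output.

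*Isolation lemma* [17]. Give each of at most $K$ elements an independent uniform weight in $\{1,\dots,2K\}$. Then any fixed nonempty family of subsets has a unique member of least weight with probability at least $1/2$.

Given such an output formula with $N$ large, let $n$ be the least integer with $n^{c_2+2\kappa}\ge6N$. Put
$$\alpha=1/\lceil n^{2\kappa}\rceil,\qquad h=\lceil\alpha^{-1}\log n\rceil\le n^{3\kappa}.$$

**Lemma 4.** *In randomized time $p^{O(1)}$ one can construct $O(N^2)$ games with the following properties.*

*(a) If the formula is satisfiable, then with probability at least $1/2-o(1)$ one of the games has exactly one perfect labelling.*

*(b) If it is unsatisfiable, then with probability $1-o(1)$ every game has value at most $3h/\sqrt s$. Moreover, no game has labels at $h$ distinct vertices that satisfy all edges among those vertices.*

*Proof.* **Random clause sets.** Form sets $T_1,\dots,T_s$ by placing each clause in each set independently with probability $\alpha$. Put $\zeta=\eta/(3d_0h^2)$. With probability $1-o(1)$:

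- every $T_v$ has at most $2\alpha N$ clauses;
- every clause lies in some $T_v$;
- any $h$ of the sets cover all but at most $\zeta N$ clauses.

The first two statements fail with probabilities at most $se^{-\alpha N/3}$ and $Ne^{-\alpha s}$. For the third, the number of clauses missed by $h$ given sets is binomial with mean at most $N/n\le\zeta N/6$. The Chernoff bound and a union bound give failure probability at most $s^h2^{-\zeta N}$. This tends to zero because $4\kappa<c_2$. If either of the first two statements fails, we return no game.

**The games.** There are at most $3N$ variables. Give them independent uniform weights in $\{1,\dots,6N\}$. The weight of an assignment is the total weight of its true variables. Each variable is *owned* by the first $v$ for which it occurs in $T_v$.

For each $W\in\{0,\dots,18N^2\}$ we define one game. A label of $v$ consists of an assignment to the variables of $T_v$ that satisfies $T_v$, and an *incoming sum* in $\{0,\dots,18N^2\}$. Its *outgoing sum* is the incoming sum plus the weight of the true variables owned by $v$. Labels of vertex 1 must have incoming sum $0$, and labels of vertex $s$ must have outgoing sum $W$.

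Every edge compares the two assignments on their common variables. The edge $\{v,v+1\}$ also compares the outgoing sum of $v$ with the incoming sum of $v+1$. Games with an empty label set are discarded. The total number of labels is at most $s2^{6\alpha N}(18N^2+1)\le p$.

Perfect labellings correspond bijectively to satisfying assignments of weight $W$. Thus (a) follows from the isolation lemma.

**The unsatisfiable case.** Call two labels *close* if their assignments disagree on at most $3\zeta N$ common variables. Suppose that labels at $h$ distinct vertices were pairwise close. Choose a global assignment that agrees with them wherever they do not conflict. A violated clause is either uncovered or contains a variable in conflict. The number of violated clauses is then at most
$$\zeta N+d_0\cdot\frac{h^2}2\cdot3\zeta N\le\eta N,$$
which is impossible. This proves the second assertion of (b).

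Now fix a labelling, and let $d_v$ be the degrees in the graph of satisfied edges. Call a pair of vertices *rich* if it has at least $h$ common neighbours in this graph, and *poor* otherwise. The labels of a rich pair agree on each common variable seen by a common neighbour. By the covering property they are close. Hence no $h$ vertices are pairwise rich.

By Turán's theorem, the neighbourhood of $v$ therefore contains at least $d_v^2/(2h)-d_v/2$ poor pairs. Each poor pair lies in fewer than $h$ neighbourhoods, so
$$\sum_v\Big(\frac{d_v^2}{2h}-\frac{d_v}2\Big)\le\frac{hs^2}2.$$
Thus $\sum_vd_v^2\le2h^2s^2$, and the mean degree is at most $h\sqrt{2s}$. The fraction of satisfied edges is at most $h\sqrt{2s}/(s-1)\le3h/\sqrt s$. □

## Appendix B. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Put $\tilde x=\tilde\theta/\lambda$ and $V(x)=\|x\|_1+\gamma\|x\|^2/2$. By Lemma 1(a),
$$\sum_jJ(x_j)\le V(x)\le(R+1)\sum_jJ(x_j).$$
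Optimality in (2.3) gives $R\ell(\tilde x)+V(\tilde x)\le V(x^*)$. Let $\nu=R\|\nabla\ell(x^*)\|_\infty$, which is $o(1)$ by Lemma 3(a). Convexity gives $R\ell(\tilde x)\ge-\nu\{V(\tilde x)+V(x^*)\}$. Hence $V(\tilde x)\le\frac{1+\nu}{1-\nu}V(x^*)$, and
$$F(\tilde x)\le\frac{V(x^*)}R+\Big(1-\frac1R\Big)V(\tilde x)\le\frac{1+\nu}{1-\nu}(R+1)F(x^*).\qquad\square$$

*Proof of Theorem 3.2.* **(i)** By (A.2), the eigenvalues of $\Gamma_{SS}$ are $1/2$ and $1/2+s/\{2(s-1)\}$. Also $\psi''(X^T\theta^*)/\psi''(0)\to1$ uniformly. The other statements follow from the construction.

**(ii)** Work on the event of Lemma 3. The function $F$ is continuous and coercive. Let $\hat x$ be any global minimizer. Since $F(\hat x)\le sJ(b^*)\le2sb/R$, Lemma 3(b) gives $\|\hat x\|_1\le6sb\le M$.

Put $x^\circ=(b/b^*)x^*$. Expanding (A.3) with $b^*-b=2/R$ yields
$$F_0(x)-F_0(x^\circ)=\sum_{v,\sigma}g(x_{v,\sigma})+\sum_{j\text{ dummy}}J(x_j)+\tfrac14\sum_v(m_v-b)^2+T(x). \tag{B.1}$$
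Every term on the right is nonnegative. Because $F(\hat x)\le F(x^\circ)$, Lemma 3(c) shows that their sum at $\hat x$ is at most
$$\Delta_n=9\epsilon_nsb=o(b/s)=o(1).$$

By Lemma 1(a), the coordinates with $|\hat x_j|\le a$ have total absolute value $o(1)$. All dummies are among them. Every other coordinate equals $b(1+o(1))$, since $\gamma b^2=a+1$. As $m_v=b+o(1)$, each vertex has exactly one such large coordinate.

The large coordinates thus define a labelling. If it violated an edge, we would have $T(\hat x)\ge b^2/(16s)>\Delta_n$. It is therefore the unique perfect labelling, and the large coordinates form exactly $S$.

It remains to show that the small coordinates vanish. The last two terms of (B.1) add up to $\frac12(x-x^\circ)^T\Gamma(x-x^\circ)$. Since $\Gamma$ has unit diagonal, the Cauchy–Schwarz inequality gives $\|\Gamma(\hat x-x^\circ)\|_\infty\le\sqrt{2\Delta_n}$. By (A.2), $\|\Gamma(x^\circ-x^*)\|_\infty=1/R$. Hence
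$$\|\nabla\ell(\hat x)\|_\infty\le\sqrt{2\Delta_n}+1/R+\epsilon_n<1.$$
But $|J'(t)|\ge1$ for $0<|t|<1$. Stationarity therefore forces $\hat x_j=0$ outside $S$.

Near the coordinates in $S$ the function $P$ is constant. Thus $\lambda\hat x$ solves the score equations of the strictly concave oracle ridge problem, and it is the oracle ridge estimator. Finally,
$$F(x^*)\ge F(\hat x)\ge F_0(x^\circ)-o(1)\ge s(a+1)-o(1)=(1-o(1))F(x^*).$$

**(iii)** Suppose the claim fails. Then for all large $n$ and all models in $\mathcal H_n$, the algorithm violates at least one inequality in (3.1) with probability at least $\varepsilon$. We use it to decide satisfiability.

Apply the short PCP theorem and Lemma 4; formulas with bounded $N$ are decided directly. For each game, generate $n$ covariate vectors and draw the responses with the linear predictor (A.4). The digits that the algorithm can read can be simulated with polynomial overhead and total variation error $o(1)$. Run the algorithm for its allotted time. Accept if, for some game, one of two tests succeeds:

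1. $F_0(\hat\theta/\lambda)\le(1-\varepsilon/2)sb$, with $F_0$ evaluated to additive accuracy one.
2. The set $\hat S$ has the permitted size and contains labels at $h$ distinct vertices that satisfy all edges among those vertices.

The second test inspects at most $\exp(hn^{c_2/2})\le p$ subsets.

*Unsatisfiable formulas.* We have $b^2h/\sqrt s\to0$, because $c_4+2\kappa<c_1/2$. On the event of Lemma 4(b), Lemma 2 gives $F_0\ge(1-o(1))sb$ everywhere. So the first test fails, and the second fails by Lemma 4(b). We accept with probability $o(1)$.

*Satisfiable formulas.* With probability at least $1/2-o(1)$, one game defines a model in $\mathcal H_n$, and the simulated data follow that model. Work on the event of Lemma 3.

If the second inequality in (3.1) is violated, then $\hat S$ contains at least $h$ true labels, and the second test succeeds. If the first is violated, put $\hat x=\hat\theta/\lambda$. By (A.1),
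$$F(\hat x)\le(1-\varepsilon+o(1))sb.$$
Lemma 3(b) gives $\|\hat x\|_1\le M$. Lemma 3(c) then gives
$$F_0(\hat x)\le F(\hat x)+2\epsilon_nM\le(1-\varepsilon+o(1))sb,$$
so the first test succeeds. We accept with probability at least $\varepsilon/2-o(1)$.

Repeating the procedure $O(1/\varepsilon)$ times gives a bounded-error decision. Its running time is
$$\exp\{O(n^{c_2+\kappa})\}=\exp\big\{O\big(N^{(c_2+\kappa)/(c_2+2\kappa)}\big)\big\}=2^{o(m)}.$$
This contradicts $(C_4)$. □

## Appendix C. Proof of Theorem 3.3

In this appendix $P$ and $J$ are as in $(C_5)$.

**(i)** Let $\Phi^c$ be the convexified criterion. The loss is nonnegative, so $\Phi^c\le\Phi\le\rho(J)\Phi^c$. The claim follows.

**(ii)** The value $J^{**}(t)$ is the infimum of $EJ(Z)$ over finitely valued $Z$ with mean $t$. By continuity of $J$, there is a variable $Z$, uniform on a list of rationals $z_1,\dots,z_d$, whose mean $\mu$ satisfies
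$$J(\mu)>\rho'\,EJ(Z). \tag{C.1}$$
Fix a small rational $\varepsilon>0$.

We use the label cover theorem [2, 20]. An instance is a bipartite graph with edge set $\mathcal E$, in which each edge $e=(u,v)$ carries a map $\pi_e:\Lambda\to\Lambda'$. Labels $\sigma_u\in\Lambda$ and $\tau_v\in\Lambda'$ satisfy $e$ if $\pi_e(\sigma_u)=\tau_v$. For every $\delta>0$ there are fixed $\Lambda,\Lambda'$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$.

*Step 1: a problem with linear constraints.* Let $\mathcal A$ be the affine space of real arrays $x$ such that, for every edge $e=(u,v)$ and every $\tau$,
$$\sum_\sigma x_{u,\sigma}=1,\qquad x_{v,\tau}=\sum_{\sigma:\,\pi_e(\sigma)=\tau}x_{u,\sigma}.$$
If $\mathcal A$ is empty, the value is below one and the instance is decided. Otherwise introduce, for each edge, two kinds of weighted linear forms:

- $\sum_\tau x_{v,\tau}z_{\omega_\tau}$ for each $\omega\in\{1,\dots,d\}^{\Lambda'}$, with weight $d^{-|\Lambda'|}/|\mathcal E|$;
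- $x_{u,\sigma}$ for each $\sigma\in\Lambda$, with weight $\varepsilon/|\mathcal E|$.

Write these forms as $\phi_i$, with weights $w_i$, and put $\Psi(x)=\sum_iw_iJ(\phi_i(x))$. The indicator array of a perfect labelling lies in $\mathcal A$ and has $\Psi=EJ(Z)+\varepsilon J(1)$.

We claim that, for small enough $\delta$, value at most $\delta$ implies
$$\Psi\ge J(\mu)-\varepsilon\quad\text{on }\mathcal A. \tag{C.2}$$
Put $\varepsilon_1=\varepsilon/\{4J(\mu)\}$ and $K=J(\mu)/\{P(1)\varepsilon\varepsilon_1\}$. Choose $r\in(0,1)$ with $rK\operatorname{Var}Z\le\varepsilon$, and take $\delta=\varepsilon_1r/K$.

We may suppose that $\Psi(x)\le J(\mu)$. Let $N_u=\sum_\sigma\min(|x_{u,\sigma}|,1)$. Since $J(t)\ge P(1)\min(|t|,1)$, Markov's inequality shows that $N_u>K$ on at most a fraction $\varepsilon_1$ of the edges.

Give $v$ a label that maximizes $|x_{v,\tau}|$. Give $u$ the label $\sigma$ with probability $\min(|x_{u,\sigma}|,1)/N_u$. An edge with $N_u\le K$ and $\|x_v\|_\infty\ge r$ is then satisfied with probability at least $r/K$. Such edges form a fraction at most $\delta K/r=\varepsilon_1$.

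On every remaining edge, $\|x_v\|_\infty<r$. Subadditivity of $\min(|t|,1)$ then gives $\|x_v\|_1\le N_u\le K$. For uniform $\omega$, the form of the first kind has mean $\mu$ and variance $\|x_v\|^2\operatorname{Var}Z\le\varepsilon$. Since $J(t)+t^2/2$ is convex, its mean penalty is at least $J(\mu)-\varepsilon/2$. Thus $\Psi\ge(1-2\varepsilon_1)J(\mu)-\varepsilon/2$, which is (C.2).

*Step 2: a standardized regression.* Choose a rational $q$ with $\max(c_0,1-\varepsilon)\le q^2<1$. Let $A$ be a large integer constant, fixed below. Choose a perfect square $N=O(|\mathcal E|^2)$ such that every $n_i=Nw_i$ is an integer, $n_i\ge1/\varepsilon$, and $A^2/(Nw_i^2)\le1-q^2$.

Represent $\phi_i$ by a block of $n_i$ coefficients with average $\bar\theta_i$. Take the loss
$$\frac{q^2}2\sum_i\sum_{j\in\text{block }i}(\theta_j-\bar\theta_i)^2+\frac{NA^2}2\operatorname{dist}^2\big(\bar\theta,\phi(\mathcal A)\big)+\frac12\sum_j\beta_j\theta_j^2. \tag{C.3}$$
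The first two terms have Hessian diagonal in $[1-2\varepsilon,1]$. Choose rational $\beta_j\in[0,2\varepsilon]$ to make the diagonal exactly one.

The loss (C.3) is half a sum of squares of rational affine forms, computable in polynomial time. Indeed, orthogonal projection onto a rational affine space is rational. Also, a rational $k/l=kl/l^2$ is written as a sum of squares by expanding $kl$ in binary. Add zero rows until the number $n$ of rows is a perfect square, and multiply all rows by $\sqrt n$. This gives rational $(\mathbf X,y)$ with standardized columns and loss (C.3).

If the instance has value one, set every coefficient in block $i$ equal to $\phi_i(x)$, where $x$ is the indicator array of a perfect labelling. Then
$$\Phi/N\le EJ(Z)+\varepsilon J(1)+\varepsilon(EZ^2+\varepsilon). \tag{C.4}$$

Suppose instead that the value is at most $\delta$. Jensen's inequality for $J(t)+q^2t^2/2$ within each block gives
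$$\Phi(\theta)/N\ge\sum_iw_iJ(\bar\theta_i)+\frac{A^2}2\operatorname{dist}^2\big(\bar\theta,\phi(\mathcal A)\big).$$
If $\Phi(\theta)/N\le J(\mu)$, some $x\in\mathcal A$ therefore has $|\bar\theta_i-\phi_i(x)|\le\sqrt{2J(\mu)}/A$ for all $i$. For all real $t$ and $u$,
$$J(t+u)\ge(1-\varepsilon)J(t)-P'(0+)|u|-\gamma u^2/(2\varepsilon).$$
The total weight $\sum_iw_i=1+\varepsilon|\Lambda|$ is a constant. So for a large enough constant $A$, (C.2) yields
$$\inf\Phi/N\ge(1-\varepsilon)\{J(\mu)-\varepsilon\}-\varepsilon. \tag{C.5}$$
By (C.1), the ratio of the bounds (C.5) and (C.4) exceeds $\rho'$ when $\varepsilon$ is small. This proves (ii).

**(iii)** By scaling, take $\lambda=1$. If $\gamma=0$, then $J$ is bounded and $J^{**}=0$. We have $\rho=1$ exactly when $J$ is convex, which means $\gamma\ge1/(a-1)$.

Let $0<\gamma\le1/(a+1)$, and put $R=\{(a+1)\gamma\}^{-1/2}\ge1$ and $b=(a+1)R$. The inequality $J(t)\ge t/R$ is clear on $[0,1]$. On $[a,\infty)$ the difference equals $\gamma(t-b)^2/2$. On $[1,a]$ the inequality follows from concavity of $J$. Hence $J^{**}$ equals $|t|/R$ on $[-b,b]$ and $J$ elsewhere, so that
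$$\rho=R\max_{0<t\le b}J(t)/t.$$
The quotient $J(t)/t$ increases on $(0,1]$ and decreases on $[a,b]$. On $[1,a]$ it equals
$$\frac1{a-1}\Big[a-\frac{\{1-(a-1)\gamma\}t+1/t}2\Big].$$
This is largest at $t=\{1-(a-1)\gamma\}^{-1/2}\in[1,a]$, which gives (3.2). □
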